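# The Price of a Fixed Preconditioner: Tight Iteration Bounds for the Policy Phase of RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Nika et al. (2024) obtain exponential convergence for the policy phase of reinforcement learning from human feedback (RLHF) by preconditioning the policy gradient with a matrix computed once from the features. Their analysis needs all sampled feature vectors to be linearly independent. We determine what this approach can achieve without that assumption. For $d$-dimensional loglinear policies, realizable linear rewards and a small temperature $\beta$, the worst-case number of iterations needed to reach a constant gap with the *best* feature-dependent preconditioner is $\exp(\Theta(\sqrt d/\beta))$. An optimal design attains this bound. The lower bound covers every positive definite matrix, however ill-conditioned. It uses one prompt, $O(d^2)$ responses, exact gradients, and a reference policy that gives every response inverse-polynomial probability. A second construction, with $6d$ responses and a uniform reference policy, gives the same exponent at standard step sizes for all preconditioners that treat coordinates symmetrically. On both constructions, direct preference optimization (DPO) converges in polynomially many iterations.

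## 1 Introduction

RLHF fits a reward model to preferences and then maximizes a KL-regularized objective (Ziegler et al., 2019). DPO replaces these two phases by one logistic regression (Rafailov et al., 2023). Nika et al. (2024) compare the two for linear rewards and loglinear policies. They report exponential convergence for both, and conclude that approximate optimization leaves their statistical comparison intact.

Their RLHF update multiplies the policy gradient by the pseudo-inverse of the feature Gram matrix. This is attractive because the matrix is computed only once, whereas natural policy gradient needs a new Fisher matrix at every step. However, the guarantee assumes that the sample feature matrix has full column rank, which requires a parameter for every prompt–response pair. We ask:

*With fewer parameters than responses, how fast can the policy phase be made by the best choice of a fixed matrix?*

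We answer this up to a constant factor in the exponent (Table 1).

- **Upper bound.** Preconditioning with an optimal design reaches a constant gap in $\exp(O(\sqrt d/\beta))$ iterations, for any number of prompts and responses and any loglinear reference policy.
- **Lower bound for every matrix.** Our main result is a feature map on which every preconditioner needs $\exp(\Omega(\sqrt d/\beta))$ iterations, for some reward and some reference policy with polynomial coverage.
- **Lower bound from the uniform policy.** The same exponent is necessary for every coordinate-symmetric rule, even one that uses the reference policy.
- **Separation from DPO.** Gradient descent on the DPO loss solves all these instances in polynomially many iterations.

| Method | Preconditioner | Iterations to a constant gap |
|---|---|---|
| RLHF | Best function of the features | $\exp(\Theta(\sqrt d/\beta))$ |
| RLHF, uniform reference, $6d$ responses | Any equivariant rule | $\exp(\Omega(\sqrt d/\beta))$ |
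| DPO | Optimal design | $O(d/(\beta\mu_{\min}))$ |

*Table 1. Worst-case bounds with exact gradients, under the step-size conditions of Sections 4 and 5. The smallest reference probability $\mu_{\min}$ is inverse-polynomial in $d/\beta$ in both lower bounds.*

## 2 Related Work

**RLHF versus DPO.** Besides Nika et al. (2024), Shi et al. (2025) separate the two paradigms through misspecification and sample efficiency. Neither effect is present here, since both models are realizable and gradients are exact.

**Convergence of regularized policy gradient.** Mei et al. (2020a) prove linear convergence for tabular softmax policies, with a rate constant exponentially small in $1/\beta$. Labbi et al. (2026) address such constants by changing the parametrization. Chen, Šiška and Szpruch (2026) prove linear convergence of the loglinear gradient flow under realizability and regularity of the features, with an instance-dependent constant. Huang et al. (2026) study coverage collapse and reference resets. Their analysis of exact gradient ascent uses the fact that the iterates remain in a ball, and our upper bound uses the same fact in a different norm. Natural policy gradient has much stronger guarantees (Cayci et al., 2024), but changes its matrix at every step.

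**Lower bounds.** Tabular softmax policy gradient is slow from poor initializations (Mei et al., 2020b) and in long-horizon MDPs (Li et al., 2023). Lin et al. (2025) show that, without regularization, loglinear policy gradient can fail on a realizable bandit from a suitable initialization. Their mechanism is that a contrast between two inferior actions pushes down the optimal one. Our constructions build on this mechanism. We know of no earlier bound that holds for all preconditioners or identifies how the optimal exponent depends on the dimension.

**Geometry.** The factor $\sqrt d$ is the cost of approximating a symmetric convex body by an ellipsoid. It also governs the amplification of misspecification in linear bandits (Lattimore et al., 2020). We use the design of Kiefer and Wolfowitz (1960), the classical averaging argument showing that the cross-polytope attains this cost, and the matrices of Paley (1933).

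## 3 Formal Setting

**Notation.** For a positive definite matrix $N$, write $\langle v,w\rangle_N=v^\top Nw$ and $\|v\|_N^2=\langle v,v\rangle_N$. The standard basis vectors are $e_j$, and $a_+=\max(a,0)$.

### 3.1 Preliminaries

Contexts $x$ come from a finite set with distribution $\rho$, for example the empirical distribution of the prompts. There are $Y$ actions, and the features $\psi(x,y)$ span $\mathbb R^d$. Policies and rewards have the form

$$\pi_\theta(y|x)\propto e^{\langle\theta,\psi(x,y)\rangle},\qquad r(x,y)=\langle\omega,\psi(x,y)\rangle\in[-1,1].$$

The reference policy is $\mu=\pi_{\theta_0}$, and $\mu_{\min}=\min_{x,y}\mu(y|x)$. Let $V(\pi)$ be the expected reward of $\pi$. For $\beta\in(0,1]$, the regularized objective is

$$\mathcal V(\theta)=V(\pi_\theta)-\beta D_{\rm KL}(\pi_\theta\|\mu),$$

where the divergence is averaged over $\rho$. The maximizer over all policies is $\pi_{\theta^*}$, with $\theta^*=\theta_0+\omega/\beta$.

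### 3.2 The Policy Phase of RLHF

We give RLHF the true reward. For a fixed matrix $M\succ0$, it starts at $\theta_0$ and iterates

$$\theta_{t+1}=\theta_t+\eta_tM\nabla\mathcal V(\theta_t).\tag{1}$$

Throughout,

$$N=M^{-1},\qquad L=\max_{x,y}\|\psi(x,y)\|_M^2,\qquad R=\sqrt L\,\|\omega\|_N .$$

Step sizes are *admissible* if $0\le\eta_t\le1/(\beta L)$. They may otherwise depend on anything, including the reward. Our lower bounds use one context. If that context is sampled $n$ times, the inverse Gram matrix has $L\le1/n$, so the whole range $\eta\le n/\beta$ of Nika et al. is admissible.

### 3.3 Direct Preference Optimization

DPO compares two independent draws $y,y'\sim\mu(\cdot|x)$. The first is preferred with probability $\sigma(r(x,y)-r(x,y'))$, where $\sigma$ is the sigmoid. Let $\mathcal L(\theta)$ be the expected logistic loss of the implicit reward $\beta\langle\theta-\theta_0,\psi\rangle$. DPO starts at $\theta_0$ and iterates $\theta_{t+1}=\theta_t-\eta M\nabla\mathcal L(\theta_t)$.

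### 3.4 Performance Metric

We use the two gaps of Nika et al.:

$$G(\theta)=\max_\pi V(\pi)-V(\pi_\theta),\qquad \mathcal G(\theta)=\mathcal V(\theta^*)-\mathcal V(\theta)=\beta D_{\rm KL}(\pi_\theta\|\pi_{\theta^*}).$$

The minimax iteration complexity of (1) is

$$T^\star(d,\beta)=\sup_{\psi,\rho}\ \inf_{M\succ0}\ \sup_{\omega,\theta_0}\ \inf_{(\eta_t)}\ \min\{t:\mathcal G(\theta_t)<1/4\},$$

where features have dimension at most $d$ and step sizes are admissible. Thus $M$ may be any function of the features, the context distribution and the temperature.

## 4 Arbitrary Preconditioners: The Minimax Iteration Complexity

### 4.1 Theoretical Results

By the Kiefer–Wolfowitz theorem, some distribution on the feature vectors has a second-moment matrix $\Sigma$ with $\max\|\psi\|^2_{\Sigma^{-1}}=d$. We call $\Sigma^{-1}$ the *design preconditioner*. Since $|r|\le1$, we have $\|\omega\|_\Sigma\le1$, so this choice gives $R\le\sqrt d$.

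**Theorem 4.1.** *With a constant admissible step size $\eta>0$, update (1) satisfies*

$$\sum_{t\ge0}\mathcal G(\theta_t)\le\frac{\|\omega\|_N^2}{2\eta\beta^2}\,e^{2R/\beta}.$$

*For the design preconditioner and $\eta=1/(\beta d)$, the sum is at most $\frac d{2\beta}e^{2\sqrt d/\beta}$.*

*Proof sketch.* The $N$-distance to $\theta^*$ never increases, so logit errors stay below $R/\beta$. In that range, the decrease of the squared distance controls the gap up to a factor $e^{2R/\beta}$. ∎

Our main result shows that no matrix improves the exponent by more than a constant factor.

**Theorem 4.2.** *Let $d\ge2^{14}$ be a power of two, and let $\beta\log(d/\beta)\le1/60$. There is a feature map with one context and at most $4d^2$ actions with the following property. For every $M\succ0$, there are a reward and a reference policy with $\mu_{\min}\ge(\beta/d)^{14}$ such that, for all admissible step sizes,*

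$$\min\{G(\theta_t),\mathcal G(\theta_t)\}\ge\frac14\qquad\text{for all } t\le\exp\Big(\frac{\sqrt d}{108\beta}\Big).$$

*Proof sketch.* We place a small flat cluster of actions around each $e_j$, and pair it with a reward given by the $j$th row of a Hadamard matrix. A trace identity finds a cluster whose normal direction is about $\sqrt d$ times cheaper to move along, in the $N$-norm, than its reward direction. The reference policy favors this cluster, which has low reward.

The main difficulty is that an arbitrary $M$ could send the iterates anywhere. We use the regularizer to confine them near a plane. In that plane, a nearly conserved quantity converts progress within the cluster into a much larger displacement along the normal. This drives all other actions to probability $e^{-\Omega(\sqrt d/\beta)}$. ∎

Rounding $d$ down to a power of two and using $2d/\beta\le e^{2\sqrt d/\beta}$ gives the minimax rate.

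**Corollary 4.3.** *If $d\ge2^{14}$ and $\beta\log(d/\beta)\le1/60$, then*

$$\exp\Big(\frac{\sqrt d}{160\beta}\Big)\le T^\star(d,\beta)\le\exp\Big(\frac{4\sqrt d}{\beta}\Big).$$

We have not optimized the constants. For DPO, a standard convexity argument applies.

**Proposition 4.4.** *Suppose $\beta\log(1/\mu_{\min})\le1$. With $\eta=1/(\beta L)$, DPO satisfies $\mathcal G(\theta_t)\le15R/\sqrt{\beta\mu_{\min}t}$ for all $t\ge1$.*

### 4.2 Comparative Analysis

**The role of dimensionality.** The same geometric quantity $R$ governs both methods. It enters the iteration count polynomially for DPO and exponentially for RLHF. This happens although the reward and policy dimensions are equal.

**The role of $\beta$.** Nika et al. tune DPO with $\beta\asymp\sqrt{d/n}$ for $n$ comparisons. At that temperature and for large $n$, Corollary 4.3 gives $T^\star=\exp(\Theta(\sqrt n))$. Lowering $\beta$ to reduce the regularization bias of RLHF increases this cost further.

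**The role of the reference policy.** The iterates and $\mathcal G$ depend on $\mu$ and $\omega$ only through $\theta_0$ and $\theta^*$. In our construction, the reward parameter $\omega+\beta\theta_0$ still gives rewards in $[-1,1]$. The bound on $\mathcal G$ therefore also holds with a uniform reference policy and an adversarial initialization of norm $O(\log(d/\beta))$.

## 5 Equivariant Preconditioners: Starting from the Uniform Policy

Theorem 4.2 chooses the starting policy after $M$. We now let the preconditioner depend on that policy.

### 5.1 Theoretical Results

Consider one context. A *rule* maps the multiset of pairs $(\psi(y),\mu(y))$ and the temperature to a matrix $M\succ0$. It is *equivariant* if replacing each $\psi$ by $S\psi$ replaces $M$ by $SMS^\top$, for every signed permutation matrix $S$.

Examples are the identity, the inverse Gram matrix, the inverse Fisher matrix at $\mu$, and the design preconditioner. Their powers, diagonal parts and ridge versions are also equivariant.

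**Theorem 5.1.** *There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$ be a prime with $p\equiv3\pmod4$, and let $d=p+1$. There is an instance with one context, $6d$ actions and $\theta_0=0$ such that, for every $\beta\le1/(200\log p)$, every equivariant rule and all step sizes $0\le\eta_t\le1/L$,*

$$\min\{G(\theta_t),\mathcal G(\theta_t)\}\ge\frac1{20}\qquad\text{for all } t\le\exp(c\sqrt d/\beta).$$

*Proof sketch.* A Paley matrix gives a feature set so symmetric that every equivariant rule returns a multiple of the identity. The iterates then lie in a plane. Two suboptimal actions capture the probability mass, and the contrast between them raises their common logit to order $\sqrt d/\beta$. ∎

### 5.2 Comparative Analysis

**The Gram preconditioner.** For one context, the inverse Gram matrix has $R\le\sqrt Y$. With $\eta=1$ and $Y=6d$, Theorems 4.1 and 5.1 show that its worst-case complexity is $\exp(\Theta(\sqrt Y/\beta))$. The rate constant in Appendix E of Nika et al. contains a factor $\exp(-4\sqrt Y/\beta)$, which their main text suppresses. Without the rank assumption, a factor of this form is unavoidable.

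**The role of the step size.** Theorem 5.1 covers the standard range $\eta_t\le1/L$, which is narrower than that of Theorem 4.2. Some restriction is necessary. The first gradient on this instance points exactly at $\theta^*$, so one suitably long step would solve it.

**Comparison with DPO.** On this instance, with the same preconditioner, Proposition 4.4 gives gap $\varepsilon$ after $O(d^2/(\beta\varepsilon^2))$ iterations. By the same proof, restricting DPO to $\eta=1/L$ costs only another factor $1/\beta$.

## 6 Concluding Discussion

Without linear independence of the features, no feature-dependent matrix makes update (1) efficient at admissible step sizes. The optimal exponent is $\Theta(\sqrt d/\beta)$. Optimization alone can therefore separate this implementation of RLHF from DPO exponentially.

Our lower bounds concern a fixed matrix and bounded steps. They do not apply to natural policy gradient, or to computing $\theta^*$ by regressing rewards on features. We leave open whether a non-equivariant matrix tuned to the starting policy, or a predetermined sequence of matrices, can improve the exponent.

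# Appendix

## A Convergence with a Fixed Preconditioner (Theorem 4.1)

Let $u=\langle\theta^*-\theta,\psi\rangle$ be the logit error. Means, denoted by bars, variances and covariances are taken under $\pi_\theta(\cdot|x)$. Set

$$F(\theta)=\mathbb E_\rho\operatorname{Cov}(\psi),\qquad \mathsf v(\theta)=\mathbb E_\rho\operatorname{Var}(u).$$

Differentiating $\mathcal G=\beta D_{\rm KL}(\pi_\theta\|\pi_{\theta^*})$ gives $\nabla\mathcal V(\theta)=\beta F(\theta)(\theta^*-\theta)$.

**Lemma A.1.** *For admissible step sizes,*

$$\|\theta^*-\theta_t\|_N\le\frac{\|\omega\|_N}{\beta},\qquad \sum_t\eta_t\beta\,\mathsf v(\theta_t)\le\frac{\|\omega\|_N^2}{\beta^2}.$$

*Proof.* We have $v^\top Fv\le\max\langle v,\psi\rangle^2\le L\|v\|_N^2$, and hence $FMF\preceq LF$. With $E_t=\theta^*-\theta_t$ and $F=F(\theta_t)$,

$$\|E_{t+1}\|_N^2=\|E_t\|_N^2-2\eta_t\beta E_t^\top FE_t+\eta_t^2\beta^2E_t^\top FMFE_t\le\|E_t\|_N^2-\eta_t\beta\,\mathsf v(\theta_t).$$

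Sum over $t$, using $E_0=\omega/\beta$. ∎

*Proof of Theorem 4.1.* Lemma A.1 gives $|u|\le R/\beta$ at every iterate. In each context,

$$D_{\rm KL}(\pi_\theta\|\pi_{\theta^*})=\log\mathbb E e^{u-\bar u}\le\mathbb E\big[e^{u-\bar u}-1-(u-\bar u)\big]\le\tfrac12e^{2R/\beta}\operatorname{Var}(u).$$

Multiply by $\beta$, average over contexts, and apply the second part of Lemma A.1. ∎

The lower bound also needs a local ascent property.

**Lemma A.2.** *Suppose there is one context and $\tau:=\mathbb E|u-\bar u|\le1/20$ at $\theta_t$. For an admissible step, $\mathcal V\ge\mathcal V(\theta_t)$ on the whole segment $[\theta_t,\theta_{t+1}]$.*

*Proof.* Write $\nabla=\nabla\mathcal V(\theta_t)=\beta\,\mathbb E[\psi(u-\bar u)]$ and $v=\langle\theta_{t+1}-\theta_t,\psi\rangle$. Then

$$\|v\|_\infty\le\eta_t\sqrt L\,\|\nabla\|_M\le\eta_t\beta L\tau\le\tau.$$

Along the segment, probabilities change by a factor of at most $e^{2\tau}$ and $u$ changes by at most $\tau$. Hence $\mathbb E|u-\bar u|\le2(e^{2\tau}+1)\tau\le1/4$ throughout.

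Parametrize the segment by $\lambda\in[0,1]$. The second derivative of $\mathcal V$ is

$$\beta\,\mathbb E[(v-\bar v)^2(u-\bar u)]-\beta\operatorname{Var}(v)\ge-2\beta\|v\|_\infty^2\ge-2\eta_t\|\nabla\|_M^2.$$

The first derivative at zero is $\eta_t\|\nabla\|_M^2$. So the gain is at least $(\lambda-\lambda^2)\eta_t\|\nabla\|_M^2\ge0$. ∎

## B The Lower Bound for Arbitrary Preconditioners (Theorem 4.2)

### B.1 The features

Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, with signs chosen so that $\langle h_j,e_j\rangle=-1$. Put

$$\delta=\frac6{\sqrt d},\quad\epsilon=\frac1{2d^2},\quad\omega_j=\frac{h_j}2,\quad w_j=e_j-\delta\omega_j,\quad c_j=\delta e_j+\frac{2+\delta}{d-1}(h_j+e_j).$$

The vector $c_j$ lies in the plane $P_j=\operatorname{span}(\omega_j,w_j)$ and satisfies

$$\langle c_j,\omega_j\rangle=1,\qquad\langle c_j,w_j\rangle=0,\qquad\|c_j\|_1\le3.$$

Let $f_{j,1},\dots,f_{j,d-2}$ be an orthonormal basis of $P_j^\perp$. Cluster $\mathcal C_j$ consists of the $4(d-2)$ actions with features

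$$e_j+\xi\,\epsilon\beta\,c_j+\xi'f_{j,k}/d,\qquad\xi,\xi'\in\{\pm1\},\quad 1\le k\le d-2.$$

We add one null action with feature $0$, so $Y\le4d^2$.

Each feature in $\mathcal C_j$ is within $\ell_1$-distance $0.01$ of $e_j$, and $\delta\le0.05$. Thus every action satisfies $|\langle\omega_j,\psi\rangle|\le0.51$ and $|\langle w_j,\psi\rangle|\le1.1$. Moreover,

$$\langle w_j,e_j-\psi\rangle=0\ \text{ on }\mathcal C_j,\qquad\langle w_j,e_j-\psi\rangle\in[0.9,1.1]\ \text{ outside }\mathcal C_j.\tag{2}$$

### B.2 The reward and the reference policy

Fix $M\succ0$. Orthogonality of the $h_j$ gives

$$\sum_j8\|\omega_j\|_N^2=2d\operatorname{tr}N=\sum_j\big(d\|e_j\|_N^2+\operatorname{tr}N\big).$$

Choose $j$ with $8\|\omega_j\|_N^2\ge d\|e_j\|_N^2+\operatorname{tr}N$. Set

$$\omega=\omega_j,\qquad w=w_j,\qquad \mathcal C=\mathcal C_j,\qquad\theta_0=z_0w,\quad z_0=10\log(d/\beta).$$

By (2), $\mu_{\min}\ge e^{-1.1z_0}/Y\ge(\beta/d)^{14}$.

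Rescale $M$, and the step sizes inversely, so that $\|\omega\|_N=1$. This preserves the iterates and admissibility. Now $\|e_j\|_N\le\delta/2$ and $N\preceq8I$. It follows that $\|w\|_N\in[\delta/2,3\delta/2]$ and $\langle w,\omega\rangle_N\le-\delta/2$. Therefore

$$\frac1{\|w\|_N}\le\frac{\sqrt d}3,\qquad\kappa:=-\frac{\langle w,\omega\rangle_N}{\|w\|_N^2}\in\Big[\frac{\sqrt d}{27},\frac{\sqrt d}3\Big].\tag{3}$$

Some action has $|r|\ge1/2$, so Cauchy–Schwarz gives $L\ge1/4$. Hence $\eta_t\beta\le4$.

### B.3 A region where the cluster dominates

Write

$$\theta-\theta_0=\frac a\beta\,\omega+zw+\zeta,\qquad\zeta\in P_j^\perp,$$

so that $\theta^*$ has $(a,z,\zeta)=(1,0,0)$. Define

$$J=\frac{\langle w,\theta-\theta_0\rangle_N}{\|w\|_N^2}=z-\frac{\kappa a}\beta+\frac{\langle w,\zeta\rangle_N}{\|w\|_N^2}.$$

The triple $(a,\zeta,J)$ is a system of affine coordinates. The point $\theta_0$ lies in the interior of

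$$\mathcal R=\big\{-\beta/\sqrt d\le a\le3,\quad\|\zeta\|_2\le1/\sqrt d,\quad|J|\le1\big\}.$$

On $\mathcal R$, (3) and $N\preceq8I$ give $|z-\kappa a/\beta|\le2$. Consequently,

$$z\ge\kappa a_+/\beta-7/3,\qquad|z|\le\sqrt d/\beta+2,\qquad|u|\le U:=2\sqrt d/\beta.$$

For an action outside $\mathcal C$, (2) and $\kappa\ge4$ yield

$$\langle\theta,e_j-\psi\rangle\ge0.9(z_0+z)-\frac{1.1|a|}\beta-3\|\zeta\|_2\ge0.9z_0-3+\frac{\kappa a_+}{2\beta}.$$

The features in $\mathcal C$ average to $e_j$. By Jensen's inequality, their total weight is at least $|\mathcal C|e^{\langle\theta,e_j\rangle}$. There are at most $d|\mathcal C|$ other actions. So on $\mathcal R$, the probability $q$ outside the cluster satisfies

$$q\le q_0\,e^{-\kappa a_+/(2\beta)},\qquad q_0:=\beta^3/d^7.\tag{4}$$

Every $\theta\in\mathcal R$ thus has $V(\pi_\theta)\le-1/2+\epsilon\beta+2q_0\le-0.49$. Comparison with the null action gives

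$$G(\theta)\ge0.49,\qquad\mathcal G(\theta)\ge0.49-14\beta\log(d/\beta)\ge1/4.$$

It remains to keep the iterates in $\mathcal R$ up to time $T=\exp(\sqrt d/(108\beta))$.

### B.4 The objective blocks three faces

Conditioned on $\mathcal C$, the variables $\xi$ and $(\xi',k)$ are independent. Their logits are $\xi\epsilon a$ and $X=\xi'\langle\zeta,f_{j,k}\rangle/d$, respectively. The conditional divergence from $\pi_{\theta^*}$ therefore splits as $K_1(a)+K_2(\zeta)$, where

$$K_1(a)=\int_1^a\epsilon^2(s-1)\operatorname{sech}^2(\epsilon s)\,ds,\qquad K_2(\zeta)=\int_0^1\lambda\operatorname{Var}_\lambda(X)\,d\lambda\ge\frac{\|\zeta\|_2^2}{4d^3}.$$

Here $\operatorname{Var}_\lambda$ refers to the uniform distribution tilted by $e^{\lambda X}$. The last inequality holds on $\mathcal R$ because this tilt has density at least $1/2$.

The function $\log(\pi_\theta/\pi_{\theta^*})$ equals $-u$ plus a constant. Conditioning on $\mathcal C$ changes its mean by at most $2Uq$. Its conditional mean is $K_1+K_2+\log(1-q)-\log\pi_{\theta^*}(\mathcal C)$. Hence, on $\mathcal R$,

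$$\big|\mathcal G(\theta)/\beta+\log\pi_{\theta^*}(\mathcal C)-K_1(a)-K_2(\zeta)\big|\le3Uq_0.\tag{5}$$

We have $\operatorname{sech}^2(\epsilon s)\in[1/2,1]$ for $|s|\le3$. This gives $K_1(0)\le\epsilon^2/2$. On the three faces:

- if $a=3$, then $K_1\ge\epsilon^2$;
- if $\|\zeta\|_2=1/\sqrt d$, then $K_2\ge\epsilon^2$;
- if $a=-\beta/\sqrt d$, then $K_1\ge K_1(0)+\epsilon^2\beta/(2\sqrt d)$.

Since $6Uq_0<\epsilon^2\beta/(2\sqrt d)$, (5) shows that $\mathcal V<\mathcal V(\theta_0)$ on each of these faces.

On $\mathcal R$ we also have $\mathbb E|u-\bar u|\le2(2\epsilon+1/d+2Uq_0)\le1/20$. So Lemma A.2 applies to every step that starts in $\mathcal R$.

### B.5 The last coordinate is nearly conserved

Suppose that $\theta_0,\dots,\theta_t\in\mathcal R$ and $t+1\le T$. By (2), $\langle w,\psi\rangle$ is constant on $\mathcal C$. For each $i\le t$, this and (3) give

$$|J_{i+1}-J_i|=\frac{\eta_i\beta\,|\operatorname{Cov}(\langle w,\psi\rangle,u)|}{\|w\|_N^2}\le\eta_i\beta\,dU\,q(\theta_i).$$

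*Steps with $a_i\le1/2$.* The variable $\xi$ alone gives

$$\mathsf v(\theta_i)\ge(1-q_0)\,\epsilon^2(1-a_i)^2\operatorname{sech}^2(\epsilon a_i)\ge\epsilon^2/16.$$

By Lemma A.1, the sum of $\eta_i\beta$ over these steps is at most $64d^4/\beta^2$. Together they change $J$ by at most

$$64d^5Uq_0/\beta^2=128\,d^{-3/2}\le1/4.$$

*Steps with $a_i>1/2$.* By (3), (4) and $\eta_i\beta\le4$, each changes $J$ by at most $4dUq_0e^{-\kappa/(4\beta)}\le1/(4T)$.

Thus $|J|\le1/2$ on the segment $[\theta_t,\theta_{t+1}]$. Lemma A.2, applied to all steps so far, gives $\mathcal V\ge\mathcal V(\theta_0)$ on this segment. By Section B.4, the segment cannot meet the boundary of $\mathcal R$. Hence $\theta_{t+1}\in\mathcal R$, and induction completes the proof. ∎

## C Convergence of DPO (Proposition 4.4)

The loss $\mathcal L$ is convex and is minimized at $\theta^*$. Its Hessian is at most $\frac{\beta^2}2F(\theta_0)\preceq\frac{\beta^2L}2N$.

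For a convex $\Lambda$-smooth function, gradient descent with $\eta\le1/\Lambda$ has error at most $\|\theta_0-\theta^*\|^2/(2\eta t)$ (Beck and Teboulle, 2009, Theorem 3.1). In the $N$-norm, this gives

$$\mathcal L(\theta_t)-\mathcal L(\theta^*)\le R^2/(2\beta t).$$

Fix a context $x$, and let $\Delta_x=\beta(\max_yu-\min_yu)$ be the range of the reward error. For each $y$, comparison with one of the two extreme actions has margin error at least $\Delta_x/2$.

True margins lie in $[-2,2]$, and $\sigma'(3)>1/25$. A margin error $s$ therefore causes excess logistic loss at least $\min(s^2,1)/50$. So the excess loss at $x$ is at least $\mu_{\min}\min(\Delta_x,2)^2/200$.

The regularized gap at $x$ is at most $\Delta_x$. It is also at most $2+\beta\log(1/\mu_{\min})\le3$, and hence at most $\frac32\min(\Delta_x,2)$. By Jensen's inequality,

$$\mathcal G(\theta_t)\le\frac32\sqrt{\frac{200}{\mu_{\min}}\cdot\frac{R^2}{2\beta t}}=\frac{15R}{\sqrt{\beta\mu_{\min}t}}.\qquad∎$$

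## D The Lower Bound for Equivariant Preconditioners (Theorem 5.1)

We first fix a large absolute constant $\Gamma$, and then take $p_0$ large in terms of $\Gamma$. In particular, $\beta\le1/(16\Gamma)$. Constants in $O(\cdot)$ do not depend on $\Gamma$, while those in $O_\Gamma(\cdot)$ may. In this section, $\delta=p^{-1/2}$.

### D.1 The instance and its symmetry

Let $v_0,\dots,v_p$ represent the lines through the origin of $\mathbb F_p^2$, and let $\chi$ be the quadratic character. Set $C_{ij}=\chi(\det(v_i,v_j))$. Since $\chi(-1)=-1$, we have $C^\top=-C$.

Each element of $\mathrm{SL}_2(\mathbb F_p)$ acts as $v_i\mapsto\lambda_iv_{i'}$. It defines a signed permutation $Se_i=\chi(\lambda_i)e_{i'}$. Invariance of the determinant gives $S^\top CS=C$.

For $i\ne j$, the linear map $v_i\mapsto v_j$, $v_j\mapsto-v_i$ has determinant one, and gives $Se_i=e_j$ and $Se_j=-e_i$. A symmetric matrix $M$ invariant under all these $S$ thus has $M_{ii}=M_{jj}$ and $M_{ij}=-M_{ji}=0$. So it is a multiple of the identity. In particular, $C^\top C=pI$.

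The $6d$ features are

$$\pm(\alpha e_i+\gamma Ce_i/p),\qquad0\le i\le p,\quad(\alpha,\gamma)\in\{(1+\delta,1),\ (1-\delta,-1),\ (0,\Gamma)\}.$$

Every $S$ above permutes them, so an equivariant rule returns a multiple of the identity. Some feature has norm at least one. We may therefore assume $M=I$ and $\eta_t\le1$.

The reward parameter is $\omega=e_0/4+Ce_0/(2\Gamma)$.

### D.2 Reduction to a plane

For each action, put $A=\langle e_0,\psi\rangle$ and $B=\langle Ce_0,\psi\rangle$. The pairs $(A,B)$ are:

- two *decoys*, $(1+\delta,1)$ and $(1-\delta,-1)$, and their negatives;
- the optimal action, $(0,\Gamma)$, and its negative;
- the *bulk*, with $p$ copies of each of the six pairs $\pm(-\gamma/p,\alpha)$.

The optimal action has reward $1/2$, and every other reward lies in $[-1/2,1/3]$. While the optimal action has probability at most $1/2$, we thus have $G\ge1/12$ and $\mathcal G\ge G-\beta\log(6d)\ge1/20$.

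The $p$ features of one bulk type sum to $\pm(\alpha Ce_0-\gamma e_0)$. Hence the gradient at any point $\theta=ae_0+bCe_0$ lies in $\operatorname{span}(e_0,Ce_0)$. The iterates stay in this plane, with increments

$$\Delta a=\eta_t\operatorname{Cov}(A,g),\qquad\Delta b=\frac{\eta_t}p\operatorname{Cov}(B,g),$$

where $g=g_1A+g_2B$, $g_1=\frac14-\beta a$ and $g_2=\frac1{2\Gamma}-\beta b$.

### D.3 The decoys take over

Suppose $0\le a\le a_1:=8\log p$ and $|b|\le1$. Then $g_1\in[\frac15,\frac14]$ and $g_2\in[\frac1{4\Gamma},\frac1\Gamma]$. We have $|g|\le1$ everywhere and $|g|\le3/\Gamma$ on the bulk.

Let $W=e^{aA+bB}$ be the weight of an action, and let $Z$ be the total weight. Decoy weights lie in $[e^{a-2},e^{a+2}]$, and bulk weights lie in $[e^{-3},e^3]$. The other four weights are at most $e^\Gamma$. In particular, the optimal action has probability $O_\Gamma(1/p)\le1/2$.

We use the identity

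$$Z^2\operatorname{Cov}(A,g)=\sum WW'(A-A')(g-g'),$$

where the sum is over unordered pairs of actions. The contributions are as follows.

- Decoy–bulk pairs have $A-A'\ge1/2$ and $g-g'\ge1/10$. They contribute at least $c_1pe^a$, with $c_1>0$ absolute.
- The pair of decoys contributes $4\delta(\delta g_1+g_2)e^{2a}\ge\delta e^{2a}/\Gamma$.
- A negated decoy paired with a bulk action contributes a nonnegative amount.
- Conditioned on the bulk, $|AB|\le2/p$, $|B|\le2$ and $|\mathbb EA|\le1/p$. For the last bound, the types with $|A|=\Gamma/p$ have conditional mean $(\Gamma/p)\tanh(\Gamma a/p)\le1/p$. The conditional covariance of $A$ and $g$ is therefore at least $-4g_2/p$. So bulk–bulk pairs contribute at least $-O(p/\Gamma)$.
- All remaining pairs contribute $O_\Gamma(e^a)$ in absolute value. Here we use $|A-A'|\le\Gamma/p$ when $(0,\pm\Gamma)$ is paired with a bulk action.

Summing these terms, and bounding the corresponding sum for $B$ in absolute value, gives

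$$Z^2\operatorname{Cov}(A,g)\ge\frac{c_1}2pe^a+\frac{\delta e^{2a}}\Gamma,$$

$$Z^2|\operatorname{Cov}(B,g)|\le O(p^2/\Gamma)+O_\Gamma(pe^a)+O(e^{2a}).$$

Therefore $0\le\Delta a\le2$ and

$$|\Delta b|\le\big(O(e^{-a}/\Gamma)+O_\Gamma(\delta)\big)\Delta a.$$

Since $\sum e^{-a}\Delta a\le e^2$, induction gives $|b|\le O(1/\Gamma)+O_\Gamma(\delta\log p)\le1/2$. This holds up to and including the first iterate with $a>a_1$. If there is no such iterate, the theorem follows.

### D.4 The decoys suppress all other actions

Put $m=b-\delta a$. At the first iterate with $a>a_1$, we have $|m|\le1$.

Suppose now that $a\ge a_1$ and $|m|\le2$. The decoy logits are $a\pm s$, where $s=2\delta a+m$. All other logits are at most $a/4$. The non-decoy probability is thus at most $6de^{-3a/4}\le1/2$.

Since $|g|=O_\Gamma(a)$, conditioning on the decoys changes each of the two covariances by at most $O_\Gamma(ade^{-3a/4})\le e^{-a/2}$. The conditional covariances of $A$ and $B$ with $g$ are $\delta H$ and $H$, respectively, where

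$$H=\Big(\frac\delta4+\frac1{2\Gamma}-\beta s\Big)\operatorname{sech}^2s,\qquad|H|\le2.$$

The leading terms cancel in $\Delta m$, and we obtain

$$\Delta a\ge\eta_t(\delta H-e^{-a/2}),\qquad|\Delta a|\le1,\qquad|\Delta m|\le\eta_te^{-a/2}.$$

Let $a_2=\sqrt p/(16\Gamma\beta)$, which exceeds $a_1+2$. If $a\le a_2$, then $\beta s\le1/(4\Gamma)$, so

$$\delta H\ge\frac{\delta e^{-4\delta a-4}}{4\Gamma}\ge2e^{-a/4}.$$

In this range, $\Delta a\ge\eta_te^{-a/4}$ and $|\Delta m|\le e^{-a/4}\Delta a$. Until $a$ first exceeds $a_2$, it is therefore nondecreasing, and $m$ changes by a total of $O(e^{-a_1/4})\le1/2$.

Afterwards, $a$ stays at least $a_2-1$ as long as $|m|\le2$. Each step then changes $m$ by at most $e^{-(a_2-1)/2}$. The conditions $a\ge a_1$ and $|m|\le2$ thus persist for at least $\lfloor\frac12e^{(a_2-1)/2}\rfloor\ge e^{a_2/3}$ further steps.

The optimal action has probability at most $1/2$ throughout. This proves the theorem with $c=1/(100\Gamma)$. ∎
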